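\documentclass[envcountsame,envcountreset,envcountsect]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\op}[1]{\mathrm{#1}}
\newcommand{\EX}{\op{EX}\,}
\newcommand{\AX}{\op{AX}\,}
\newcommand{\EF}{\op{EF}\,}
\newcommand{\AG}{\op{AG}\,}
\newcommand{\EU}[2]{\op{E}(#1\;\op{U}\;#2)}
\newcommand{\AU}[2]{\op{A}(#1\;\op{U}\;#2)}
\newcommand{\dn}[1]{{\downarrow}#1\,}
\newcommand{\HB}{\ensuremath{\mathrm{HB(X,U)}}}
\newcommand{\CTLs}{\ensuremath{\mathrm{CTL}^*}}
\newcommand{\f}[1]{\mathit{#1}}
\spnewtheorem{mydefinition}[theorem]{Definition}{\bfseries}{}

\begin{document}

\title{Bisimulation-Invariant Hybrid CTL Has Unbounded Fixpoint
Alternation on Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hybrid CTL extends CTL by state variables and the downarrow-binder. We let
the variables range over the states of a Kripke structure and ask which
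bisimulation-invariant properties can be expressed. Over arbitrary
structures, with one variable and no nominals, these are just the
properties of CTL.

Over finite structures, the answer is very different. For every $n$, there
is a one-variable sentence of length $O(n)$ that is bisimulation invariant
over finite structures, but every $\mu$-calculus formula equivalent to it
over these structures has alternation depth at least $2^n$. Hence, in the
finite, no level of the alternation hierarchy contains the invariant
fragment of hybrid CTL, of PDL with loops, or of first-order logic with
monadic transitive closure. It also follows that $\mu$-calculus properties
of arbitrarily high alternation depth can have their model-checking problem
in NL.

The proof uses parity games whose winning strategies are written down by
further parity games. In a finite structure, the winner of such a game can
be read off its strongly connected components.
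\end{abstract}

\section{Introduction}\label{sec:intro}

Classical branching-time logics describe the behaviour of a system and
ignore its presentation: they do not distinguish bisimilar structures.
Hybrid logics give up this restriction. A state variable, bound to the
current state by the operator $\downarrow$, lets a formula recognize that
state later on~\cite{ABM01}. Weber~\cite{Weber07} added one such variable
and a nominal for the root to CTL and its relatives. He showed that the
resulting logics gain expressive power in two ways. They separate bisimilar
trees, and they express additional bisimulation-invariant properties, such
as those of CTL with past. Only the second gain concerns behaviour, and it
is natural to ask how large it can be.

On trees, there is a firm limit. Hybrid branching-time logics are contained
in monadic path logic~\cite{Weber07}, whose invariant fragment is
\CTLs~\cite{HT87,MR03}. Kara, Weber, Lange, and Schwentick~\cite{KWLS09}
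proved that hybrid CTL does not even express fairness. In verification,
however, the structures are finite, and under the usual semantics of hybrid
logic a variable names a state of the structure itself (see,
e.g.,~\cite{KL20}). Fairness then becomes expressible, since it amounts to
reaching a suitable cycle. One might expect that the binder adds no more
than conditions of this kind, so that \CTLs{} remains an upper bound.

The two best known characterizations of invariant fragments do survive the
restriction to finite structures. For first-order logic, the fragment is
modal logic, by the theorems of van Benthem~\cite{vB76} and
Rosen~\cite{Rosen97}. For monadic second-order logic, it is the
$\mu$-calculus. This is due to Janin and Walukiewicz~\cite{JW96} and, in
the finite, to Colcombet, Doumane, and Kuperberg~\cite{CDK25}.
See~\cite{BCY26} for a recent study of such transfer results. Hybrid CTL is
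a fragment of monadic second-order logic, so its invariant properties of
finite structures are definable in the $\mu$-calculus. This leaves open how
much of the $\mu$-calculus is needed. The standard measure is the
alternation depth of fixpoints. It induces a strict
hierarchy~\cite{Bradfield98,Arnold99}, in which \CTLs{} has depth two.

We prove that no level of this hierarchy suffices. There are sentences of
length $O(n)$, with one variable and no nominals, that are bisimulation
invariant over finite structures and require alternation depth $2^n$
(Theorem~\ref{th:main}). Over arbitrary structures, the invariant fragment
of the same logic is CTL. Our properties are also definable in PDL with
loops and in first-order logic with monadic transitive closure. So for none
of these logics can the invariant fragment in the finite be captured by
\CTLs, by PDL with repeat, or by finitely many modalities definable in the
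$\mu$-calculus. We do not obtain a syntactic description of these
fragments.

The proof has two parts. The first concerns parity games inside a finite
structure. If a winning strategy of a certain shape exists, a hybrid
formula can find the winner by inspecting strongly connected components,
without knowing the strategy. We then demand that such a strategy is
written down in the structure, each bit being the winner of another game
that is subject to the same demand. The formula can read all these bits at
once and verify them afterwards. This makes it invariant.

The second part shows that the demand does not lower the alternation depth.
Here we follow Skrzypczak~\cite{Skrzypczak18}, who proved that unambiguous
tree languages exhaust the index hierarchy. The idea of attaching to each
position a game that reveals a winning move is his, and so is the use of
games that compare ordinal ranks. We prove the variant that we need, using
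the stage comparison argument of Moschovakis~\cite{Moschovakis74}.

Section~\ref{sec:prelim} fixes the logics and the games.
Section~\ref{sec:inv} constructs the sentences and proves their invariance.
The lower bound and its consequences are in Section~\ref{sec:alt}, except
for a result on games that is proved in Section~\ref{sec:games}.
Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

A \emph{Kripke structure} $K$ consists of a set of states, a transition
relation in which every state has a successor, and a labeling of the states
by sets of propositions. Formulas are evaluated in pointed structures
$(K,s)$. A tree is a Kripke structure pointed at its root. A property is
\emph{invariant over} a class of structures if it does not distinguish
bisimilar pointed structures from this class.

\subsection{Hybrid Branching-Time Logic}

\begin{mydefinition}
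The formulas of \HB{} are given by
\[
\varphi::=p\mid x\mid\neg\varphi\mid\varphi\wedge\varphi\mid\EX\varphi\mid
\EU{\varphi}{\varphi}\mid\AU{\varphi}{\varphi}\mid\dn{x}\varphi\mid
@_x\varphi,
\]
where $p$ is a proposition and $x$ is a fixed state variable. A formula is
evaluated at a current state $v$, with a state $w$ assigned to $x$. The
operators of CTL have their usual meaning and leave $w$ unchanged, and
\begin{align*}
K,v,w\models x &\iff v=w,\\
K,v,w\models\dn{x}\varphi &\iff K,v,v\models\varphi,\\
K,v,w\models @_x\varphi &\iff K,w,w\models\varphi.
\end{align*}
A \emph{sentence} is a formula in which $x$ does not occur free.
\end{mydefinition}

We use the common abbreviations, such as $\op{AX}$, $\op{EF}$, and
$\op{AG}$. On trees, this is the logic \HB{} of~\cite{Weber07} without the
nominal $\f{root}$, which we shall not need. On other structures, $x$
denotes a state and not a node of the unwinding.

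\begin{remark}[Fairness]
The sentence $\EF\dn{x}(p\wedge\EX\EF x)$ says that a cycle through a
$p$-state is reachable. It is false on all trees. On a finite structure, it
holds if and only if some path visits $p$ infinitely often. So it is
invariant over finite structures, but not over all structures.
\end{remark}

\subsection{The $\mu$-Calculus}

We refer to~\cite{BW18} for the modal $\mu$-calculus. Consider a formula in
positive normal form whose bound variables are distinct. Its
\emph{dependency order} is the transitive closure of the relation ``$X$
occurs free in the subformula that binds $Y$''. Its \emph{alternation
depth} is the greatest length of a chain in this order along which least
and greatest fixpoints alternate.

Parity games are played by Eve and Adam. Eve wins an infinite play if the
greatest priority that occurs infinitely often is even. We use the
following facts.

\begin{proposition}\label{prop:mu}
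\begin{enumerate}[(a)]
\item Formulas of the $\mu$-calculus are invariant over all structures. If
two of them are equivalent over finite structures, they are equivalent over
all structures~\cite{Kozen88}.
\item \CTLs{} and PDL with repeat translate into the $\mu$-calculus with
alternation depth at most two~\cite{EL86,Dam94}.
\item Parity games are determined. For a fixed set of priorities, Eve's
winning region is definable in the $\mu$-calculus~\cite{EJ91,BW18}.
\item A formula of alternation depth $d$ holds in $(K,s)$ if and only if
Eve wins its evaluation game on $(K,s)$. This is a parity game with
priorities in $\{0,\ldots,d+1\}$, whose positions are pairs of a state and
a subformula~\cite{BW18}.
\end{enumerate}
\end{proposition}

\subsection{Games on Trees}\label{sec:defgames}

A map between sets of ordered labeled trees is \emph{continuous} if, for
every argument, each finite part of the value is determined by a finite
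part of the argument. Let $P_k$ be the set of parity games on the full
binary tree $\{0,1\}^*$ with priorities in $\{0,\ldots,k-1\}$. Plays start
at the root $\varepsilon$. The next lemma is due to Arnold and
Niwi\'nski~\cite{AN07}, and we recall its short proof.

\begin{lemma}\label{lem:diag}
There is no continuous map $f:P_k\to P_k$ such that $G$ and $f(G)$ have
different winners for all $G$.
\end{lemma}
\begin{proof}
Let $f$ be continuous. As $P_k$ is compact, there is a strictly increasing
function $g$ such that the labels of $f(G)$ at depth $j$ depend only on the
labels of $G$ at depths less than $g(j)$. Stretch $f(G)$ to a game $f'(G)$
by moving depth $j$ to depth $g(j)$. The gaps are filled with nodes of Eve
that have priority $0$ and two identical subtrees. This does not change the
winner. The labels of $f'(G)$ at any depth depend only on labels of $G$ at
smaller depths. Hence a game with $G=f'(G)$ can be defined by induction on
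the depth. It has the same winner as $f(G)$.\qed
\end{proof}

We need a larger class of games that is closed under exchanging the
players.

\begin{mydefinition}\label{def:kgame}
A \emph{$k$-game} is a finite or infinite tree in which every inner node
$v$ has the two children $v0$ and $v1$. Every leaf carries a literal $y$ or
$\neg y$, where $y$ is a Boolean \emph{parameter}. Every inner node is
owned by Eve or Adam. It is either \emph{neutral} or has a \emph{colour}
$(\ell,P)$, consisting of a \emph{level} $\ell\in\{1,\ldots,k\}$ and a
player $P$. We require:
\begin{enumerate}[(G1)]
\item Every infinite path contains infinitely many coloured nodes.
\item If two nodes on a path have the same level, and no node between them
has a higher level, then they have the same colour.
\end{enumerate}
The game is played under a valuation of the parameters. Eve wins a finite
play if its leaf carries a true literal. In an infinite play, let $\ell$ be
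the highest level that occurs infinitely often. By (G2), almost all of its
nodes of level $\ell$ have the same colour $(\ell,P)$, and $P$ wins the
play.
\end{mydefinition}

A $k$-game is a parity game: the \emph{priority} $\f{pr}(v)$ is $0$ for a
neutral node, $2\ell-1$ for the colour $(\ell,\text{Adam})$, and $2\ell$
for $(\ell,\text{Eve})$. Conversely, we regard a game in $P_k$ as a
$k$-game without leaves, by turning priority $c$ into the colour
$(c+1,\text{Eve})$ if $c$ is even and into $(c+1,\text{Adam})$ otherwise.

We write $G_v$ for the subgame of $G$ rooted at $v$. The \emph{dual}
$\overline{G}$ exchanges the players, both as owners and in the colours,
and negates the literals. It is a $k$-game with the opposite winner. The
\emph{substitution} $G[y:=J_y]$ replaces, for the indicated parameters $y$,
every leaf $y$ by the game $J_y$ and every leaf $\neg y$ by
$\overline{J_y}$. If all $J_y$ are $k$-games, the result is a $k$-game in
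each of the following cases:
\begin{enumerate}[(S1)]
\item $G$ is a $0$-game, that is, a finite Boolean formula;
\item $G$ is a $(k-1)$-game and the root of every $J_y$ has level $k$.
\end{enumerate}
The winner of an infinite play does not depend on a finite prefix.
Therefore, $G[y:=J_y]$ has the same winner as $G$ under the valuation that
makes $y$ true if and only if Eve wins $J_y$.

\section{Invariant Properties}\label{sec:inv}

We first settle the case of arbitrary structures, where the binder is of no
use. The rest of the section constructs sentences that are invariant over
finite structures.

\subsection{Arbitrary Structures}

\begin{proposition}\label{prop:all}
A sentence of \HB{} is invariant over all structures if and only if it is
equivalent to a formula of CTL.
\end{proposition}
\begin{proof}
CTL is invariant, and every structure is bisimilar to its unwinding. So it
suffices to eliminate binders on trees. Consider a subformula
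$\dn{x}\theta$ where $\theta$ contains no binder. If $@_x\chi$ occurs in
$\theta$, then
\[
\dn{x}\theta\;\equiv\;(\dn{x}\chi\wedge\dn{x}\theta_1)\vee
(\neg\dn{x}\chi\wedge\dn{x}\theta_0),
\]
where $\theta_1$ and $\theta_0$ have true and false in the place of
$@_x\chi$. We may thus assume that $\theta$ contains no $@_x$. Using
$\EU{\chi}{\xi}\equiv\xi\vee(\chi\wedge\EX\EU{\chi}{\xi})$ and its
universal counterpart, we move every until into the scope of an $\op{EX}$.
On a tree, the occurrences of $x$ in such a scope are false and the others
are true.\qed
\end{proof}

\subsection{Reading Winners off Components}\label{sec:components}

Fix $n\geq1$. We use the propositions $r$, $p$, and $q_0,\ldots,q_{n+2}$,
and write $p_0$ for $\neg p$ and $p_1$ for $p$. States satisfying $r$ are
\emph{arena states}, and all others are \emph{gates}. A state has
\emph{direction} $i$ if it satisfies $p_i$. Its \emph{priority} is the
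number with binary digits $q_{n+2}\cdots q_0$.

The \emph{region} $\f{Reg}(u)$ of an arena state $u$ is the set of states
reachable from $u$ by a path of arena states, including $u$. A
\emph{component} is a strongly connected component of the graph induced by
the arena states. A \emph{cycle} is a closed path of positive length. It is
\emph{even} or \emph{odd} according to its greatest priority. For an
infinite path, we take the greatest priority that occurs infinitely often.

Every structure carries the following parity game. At an arena state, Adam
names a direction. Eve then moves to a successor that is an arena state of
this direction, and loses if there is none. Let $\f{win}$ be the set of
arena states $u$ such that Eve wins from some state of $\f{Reg}(u)$. By
Proposition~\ref{prop:mu}(c), it is definable in the $\mu$-calculus.

We approximate this set in hybrid logic. A component is \emph{safe} if each
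of its states has a successor of either direction in the component, and all
cycles in it are even. Let $\f{vis}$ be the set of arena states whose
region contains a safe component, so that a win for Eve is visible. To
define this set, we compare priorities. Let $\f{le}_0$ be true and
\[
\f{le}_{i+1}=(q_i\rightarrow@_xq_i)\wedge
((@_xq_i\rightarrow q_i)\rightarrow\f{le}_i).
\]
Then $\f{le}=\f{le}_{n+3}$ has length $O(n)$ and says that the priority of
the current state is at most that of $x$. For a sentence $M$, let
\[
\f{cyc}(M)=M\wedge\dn{x}\EX\EU{(M\wedge\f{le})}{x}.
\]
This sentence says that the current state has the greatest priority on some
cycle of $M$-states. A component is safe if and only if none of its states
satisfies
\[
\f{bad}=r\wedge\Bigl((q_0\wedge\f{cyc}(r))\vee
\bigvee_{i=0,1}\neg\dn{x}\EX\bigl(r\wedge p_i\wedge\EU{r}{x}\bigr)\Bigr).
\]
Hence the set $\f{vis}$ is defined by the sentence
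\[
\f{vis}=\op{E}\Bigl(r\;\op{U}\;\bigl(r\wedge
\neg\dn{x}\EU{r}{(\f{bad}\wedge\EU{r}{x})}\bigr)\Bigr).
\]

Bisimulations can split and merge components, so there is no reason for
$\f{vis}$ to be invariant. But it agrees with $\f{win}$ wherever the winner
has a strategy of the following shape.

\begin{mydefinition}\label{def:cert}
Let $u$ be an arena state and $M$ a set of arena states, called
\emph{marked}. The set $M$ is an \emph{E-certificate} for $u$ if $u\in M$
and
\begin{enumerate}[({E}1)]
\item every marked state in $\f{Reg}(u)$ has a marked successor of either
direction,
\item every state in $\f{Reg}(u)$ that has a marked successor is marked,
and
\item every infinite path of marked states in $\f{Reg}(u)$ is even.
\end{enumerate}
It is an \emph{A-certificate} for $u$ if
\begin{enumerate}[({A}1)]
\item for every state in $\f{Reg}(u)$, there is a direction such that all
its arena successors of this direction are marked, and
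\item every infinite path of marked states in $\f{Reg}(u)$ is odd.
\end{enumerate}
\end{mydefinition}

Condition (E2) says that a path which leaves Eve's strategy cannot return
to it within the region. This is what makes the strategy visible.

\begin{lemma}\label{lem:cert}
Let $u$ be an arena state of a structure $K$.
\begin{enumerate}[(a)]
\item If $u$ has an E-certificate, then $u\in\f{win}$. If $u$ has an
A-certificate, then $u\notin\f{win}$.
\item If $K$ is finite and $u$ has a certificate of either kind, then
$u\in\f{vis}$ if and only if $u\in\f{win}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given an E-certificate, Eve wins from $u$ by moving to marked states.
Given an A-certificate, Adam names the directions provided by (A1). From
any state of $\f{Reg}(u)$, either Eve gets stuck or all states after the
first one are marked. So Adam wins by (A2).

(b) In a finite structure, every infinite path contains a cycle of the same
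parity. Eve therefore wins from a safe component by staying in it, and
$\f{vis}\subseteq\f{win}$. By~(a), it remains to show that $u\in\f{vis}$ if
$u$ has an E-certificate.

Consider the components in $\f{Reg}(u)$ that contain a marked state. There
is at least one, and there are only finitely many. So one of them, say $C$,
has no path of arena states to any of the others. Every state of $C$
reaches a marked state within $C$, and is thus marked by (E2). By (E1), it
has marked successors of both directions, and these lie in $C$ by the
choice of $C$. By (E3), all cycles in $C$ are even. Hence $C$ is safe.\qed
\end{proof}

Having $M$ as a certificate is a property expressible in \CTLs, with $M$ as
a proposition. On finite structures, infinite paths can be replaced by
cycles in (E3) and (A2), and we can use hybrid formulas instead. Let
$\Box\chi=\neg\EU{r}{(r\wedge\neg\chi)}$, which says that $\chi$ holds
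throughout the region. On finite structures, the two kinds of certificates
are defined by
\begin{align*}
\f{cert}_E(M)={}&M\wedge\Box\Bigl(M\rightarrow
  \bigwedge_{i=0,1}\EX(M\wedge p_i)\Bigr)\wedge\Box(\EX M\rightarrow M)\\
  &\wedge\Box(\f{cyc}(M)\rightarrow\neg q_0),\\
\f{cert}_A(M)={}&\Box\Bigl(\bigvee_{i=0,1}
  \AX((r\wedge p_i)\rightarrow M)\Bigr)\wedge
  \Box(\f{cyc}(M)\rightarrow q_0).
\end{align*}

\subsection{Structures That Certify Themselves}

We now let the games supply each other's certificates. For a set $Z$ of
arena states, let
\begin{align*}
M_Z&=r\wedge\EX(\neg r\wedge\EX Z),\\
\Phi(Z)&=\neg r\wedge\EX Z\wedge\AG\bigl(\neg r\rightarrow
\AX(r\rightarrow\f{cert}_E(M_Z)\vee\f{cert}_A(M_Z))\bigr).
\end{align*}
Thus, an arena state is marked if a gate leads from it into $Z$. Let
$\Phi^*(Z)$ be the same formula with the \CTLs{} definitions of
certificates in the place of the hybrid ones. We put
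\[
\varphi_n=\Phi(\f{vis})\qquad\text{and}\qquad\lambda_n=\Phi^*(\f{win}).
\]
Then $\varphi_n$ is a sentence of \HB. It has length $O(n)$, because only
its subformula $\f{le}$ depends on $n$. By Proposition~\ref{prop:mu}, we
can regard $\lambda_n$ as a formula of the $\mu$-calculus.

\begin{theorem}\label{th:inv}
The formulas $\varphi_n$ and $\lambda_n$ are equivalent over finite
structures. In particular, $\varphi_n$ is invariant over finite structures.
\end{theorem}
\begin{proof}
Let $(K,s)$ be finite. Then $\Phi$ and $\Phi^*$ agree, so we have to
compare $\Phi(\f{vis})$ with $\Phi(\f{win})$. Call an arena state an
\emph{entry} if it is a successor of a gate reachable from $s$. The truth
of $\Phi(Z)$ at $s$ depends only on which entries belong to $Z$.

Suppose that one of $\Phi(\f{vis})$ and $\Phi(\f{win})$ holds at $s$. Then
every entry has a certificate. By Lemma~\ref{lem:cert}(b), the sets
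$\f{vis}$ and $\f{win}$ contain the same entries. So the other formula
holds as well.\qed
\end{proof}

No induction on the nesting of the games is involved here. Cycles may pass
through gates, and a game may supply bits of its own certificate.

\section{Alternation Depth}\label{sec:alt}

The formula $\lambda_n$ speaks about parity games with many priorities, but
only about games that come with certificates. We show that every $k$-game
without leaves can be continuously equipped with them, provided that its
priorities fit.

A \emph{choice function} $\sigma$ assigns $0$ or $1$ to every inner node of
a game. It \emph{solves} the game, under a given valuation, if the winner
wins by moving from each of his or her nodes $v$ to the child
$v\sigma(v)$. The following result is proved in Section~\ref{sec:games}.

\begin{proposition}\label{prop:select}
Let $k\geq0$. To every $k$-game $G$ and every inner node $v$ of $G$, one
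can assign a $k$-game $H(G,v)$ with the following properties.
\begin{enumerate}[(a)]
\item $H(G,v)$ depends continuously on $G$ and has only parameters of $G$.
\item Under every valuation, $G$ is solved by the choice function $\sigma$
with $\sigma(v)=0$ if and only if Eve wins $H(G,v)$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:encode}
Let $2k<2^{n+3}$. There is a continuous map $T$ from the $k$-games without
leaves to trees of bounded degree such that $T(G)\models\lambda_n$ if and
only if Eve wins $G$.
\end{lemma}
\begin{proof}
We first build a tree $A(G)$ of arena states, in which $G$ is played and
Adam may restart the play after every move. Each node is of a kind
$\f{start}$, $\f{move}(v)$, or $\f{ask}(v)$, where $v$ is a node of $G$.
The root is of kind $\f{start}$ and has direction $0$. Priorities and
children are as follows.
\begin{center}
\setlength{\tabcolsep}{5pt}
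\begin{tabular}{l|c|l|l}
kind & priority & children, direction $0$ & children, direction $1$\\\hline
$\f{start}$ & $2k$ & $\f{move}(\varepsilon)$ & $\f{move}(\varepsilon)$\\
$\f{move}(v)$, $v$ of Adam & $\f{pr}(v)$ & $\f{ask}(v0)$ & $\f{ask}(v1)$\\
$\f{move}(v)$, $v$ of Eve & $\f{pr}(v)$ & $\f{ask}(v0)$, $\f{ask}(v1)$
  & $\f{ask}(v0)$, $\f{ask}(v1)$\\
$\f{ask}(v)$ & $0$ & $\f{start}$ & $\f{move}(v)$
\end{tabular}
\end{center}
A path from the root with infinitely many $\f{start}$-nodes is even. Any
other infinite path from the root spells a play of $G$ after its last
$\f{start}$-node, and is even if and only if Eve wins this play.

Let $\sigma$ be the choice function of Proposition~\ref{prop:select}. We
define a set $M(G)$ that is a certificate for the root of $A(G)$.

\emph{Suppose that Eve wins $G$.} We mark a node if the path to it follows
$\sigma$ at Eve's moves, that is, it continues from each $\f{move}(v)$ with
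$v$ owned by Eve to a node $\f{ask}(v\sigma(v))$. The root is marked, and
(E1) and (E2) are immediate. An infinite marked path extends to a marked
path from the root. This path restarts infinitely often or ends with a play
in which Eve follows $\sigma$. So (E3) holds, and $M(G)$ is an
E-certificate.

\emph{Suppose that Adam wins $G$.} Call a node $v$ of $G$ \emph{compliant}
if the path from $\varepsilon$ to $v$ follows $\sigma$ at Adam's nodes. We
select one direction at every node of $A(G)$:
\begin{itemize}
\item $\sigma(v)$ at $\f{move}(v)$, if Adam owns $v$,
\item $1$ at $\f{ask}(v)$, if $v$ is compliant, and
\item $0$ in all other cases.
\end{itemize}
We mark the children of the selected directions, so (A1) holds. Consider an
infinite marked path. After a $\f{start}$-node, it visits only compliant
nodes of $G$ and never restarts. So it contains at most one
$\f{start}$-node. From some point on, it therefore takes direction $1$ at
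every $\f{ask}(v)$, which means that these nodes $v$ are compliant. Hence
the path ends with a play in which Adam follows $\sigma$, and it is odd.
Thus $M(G)$ is an A-certificate.

Let $z$ be a node of $A(G)$. Whether $z\in M(G)$ is a Boolean function of
the winner of $G$ and the winners of finitely many games $H(G,v)$. This
function is determined by the path to $z$ and the owners of the nodes of
$G$ that occur on it. Write it as a Boolean formula in some fixed way and
substitute these games. By (S1), we obtain a $k$-game $B(G,z)$ without
leaves. It depends continuously on $G$, and Eve wins it if and only if
$z\in M(G)$.

The tree $T(G)$ has a gate as its root. The only child of this gate is the
root of $A(G)$, and every node $z$ of $A(G)$ gets the root of $T(B(G,z))$
as an additional child. The recursion takes place at positive depth, so
$T(G)$ is well defined. By induction on $j$, simultaneously for all $G$,
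the first $j$ levels of $T(G)$ are determined by a finite part of $G$.
Hence $T$ is continuous.

Every gate in $T(G)$ is the root of a subtree $T(G')$, and the region of
its child is $A(G')$. By Lemma~\ref{lem:cert}(a), this child is in
$\f{win}$ if and only if Eve wins $G'$. Applying this to the games
$B(G',z)$, we see that $M_{\f{win}}$ and $M(G')$ agree on $A(G')$. So
$M_{\f{win}}$ is a certificate for the child of every gate. Consequently,
$T(G)\models\lambda_n$ if and only if the root satisfies $\EX\f{win}$, that
is, if and only if Eve wins $G$.\qed
\end{proof}

The trees $T(G)$ need not be unwindings of finite structures. The finite
model property of the $\mu$-calculus lets us use them nevertheless.

\begin{theorem}\label{th:main}
For every $n\geq1$, there is a sentence $\varphi_n$ of \HB{} of length
$O(n)$ that is bisimulation invariant over finite structures, such that
every $\mu$-calculus formula equivalent to $\varphi_n$ over finite
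structures has alternation depth at least $2^n$.
\end{theorem}
\begin{proof}
Invariance was shown in Theorem~\ref{th:inv}. Let $k=2^n+2$, so that
$2k<2^{n+3}$. Assume that a formula $\psi$ of alternation depth
$d\leq k-3$ is equivalent to $\varphi_n$ over finite structures. By
Theorem~\ref{th:inv} and Proposition~\ref{prop:mu}(a), it is equivalent to
$\lambda_n$ over all structures.

Let $G\in P_k$. By Lemma~\ref{lem:encode}, Eve wins $G$ if and only if she
wins the evaluation game of $\psi$ on $T(G)$. We unfold the latter game to
a full binary tree. A choice among more than two successors becomes a
sequence of binary choices, with priority $0$ at the new nodes, and a
single successor is duplicated. A terminal position becomes a tree of
constant priority $0$ or $1$, according to its winner. The resulting game
has priorities in $\{0,\ldots,d+1\}$ and depends continuously on $G$.

Now exchange the owners and add $1$ to all priorities. As $d+2\leq k-1$,
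this gives a game $f(G)\in P_k$. The map $f$ is continuous and always
changes the winner, contradicting Lemma~\ref{lem:diag}. Hence
$d\geq k-2=2^n$.\qed
\end{proof}

The sentences $\varphi_n$ use the binder only to close cycles and to
compare priorities. The result therefore extends to two other well-known
logics. \emph{PDL with loops}~\cite{Danecki84} has formulas
$\op{loop}(\pi)$, saying that the program $\pi$ can lead from the current
state back to it. The logic $\op{FO(TC^1)}$ extends first-order logic by
transitive closures of definable binary relations on states.

\begin{corollary}\label{cor:logics}
Let $L$ be \HB, PDL with loops, or $\op{FO(TC^1)}$. Over finite structures,
the bisimulation-invariant fragment of $L$ is contained in no level of the
alternation hierarchy. In particular, it is not contained in \CTLs, in PDL
with repeat, or in any logic built from Boolean connectives and finitely
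many modalities definable in the $\mu$-calculus.
\end{corollary}
\begin{proof}
Let $a$ be the atomic program, and let $[{=}c]$ and $[{\leq}c]$ be Boolean
formulas comparing the priority with $c$. Then
\[
\f{cyc}(M)\equiv M\wedge\bigvee_c\bigl([{=}c]\wedge
\op{loop}(a;((M\wedge[{\leq}c])?;a)^*)\bigr).
\]
With $\pi=(r?;a)^*$, the remaining binders of $\varphi_n$ become
$\op{loop}(a;(r\wedge p_i)?;\pi)$ and $\op{loop}(\pi;\f{bad}?;\pi)$. All
other operators of $\varphi_n$ are definable from $\op{EX}$ and existential
until. So $\varphi_n$ is expressible in PDL with loops, and thus in
$\op{FO(TC^1)}$. The last claim follows from Proposition~\ref{prop:mu}(b)
and the fact that substituting closed formulas for propositions does not
raise the maximal alternation depth.\qed
\end{proof}

It also follows that a high alternation depth need not make model checking
hard.

\begin{corollary}\label{cor:nl}
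For every $d$, there is a $\mu$-calculus formula that is equivalent to no
formula of alternation depth at most $d$, and whose finite models can be
recognized both in NL and in linear time.
\end{corollary}
\begin{proof}
Take $\lambda_n$ with $2^n>d$ and evaluate $\varphi_n$ instead. Properties
definable in $\op{FO(TC^1)}$ are in NL~\cite{Immerman88}. For linear time,
evaluate the subsentences of $\varphi_n$ from the inside out. For
$\f{cyc}(M)$, compute for each of the constantly many priorities $c$ the
strongly connected components of the $M$-states of priority at most $c$.
The other binders need only the components of the arena states, and the
remaining operators are those of CTL.\qed
\end{proof}

With a few more variables, the exponential in Theorem~\ref{th:main} becomes
a tower. We use the standard coding of large numbers by hereditarily finite
sets.

\begin{theorem}\label{th:tower}
Consider the extension of \HB{} to four state variables, and its sentences
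that are invariant over finite structures. The least alternation depth of a
$\mu$-calculus formula equivalent to such a sentence over finite structures
is not bounded by any elementary function of the length of the sentence.
\end{theorem}
\begin{proof}
Let $\f{tow}(0)=1$ and $\f{tow}(h+1)=2^{\f{tow}(h)}$, and let $t$ be a new
proposition. Put $\f{val}_0(v)=0$. Let $\f{val}_{h+1}(v)$ be the number
whose binary expansion has ones exactly at the positions $\f{val}_h(w)$,
where $w$ ranges over the successors of $v$ that satisfy $t$. The values of
$\f{val}_h$ are the numbers below $\f{tow}(h)$. Each value is definable in
modal logic, and can be given to a node of $T(G)$ by attaching subtrees
that contain no arena states.

Write $\exists y'{\in}y\,\chi$ for $@_y\EX(t\wedge\dn{y'}\chi)$, and
$\forall y'{\in}y$ for its dual. Let $\theta_0(y,x)$ be true and
\begin{align*}
\f{in}_h(y,x)&=\exists x'{\in}x\,(\theta_h(y,x')\wedge\theta_h(x',y)),\\
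\theta_{h+1}(y,x)&=\forall y'{\in}y\,\bigl(\f{in}_h(y',x)\vee
\exists x'{\in}x\,(\neg\f{in}_h(x',y)\wedge\neg\theta_h(x',y'))\bigr).
\end{align*}
By induction, $\theta_h(y,x)$ says $\f{val}_h(y)\leq\f{val}_h(x)$. It has
length $2^{O(h)}$, and four variables suffice if their names are permuted
in the recursive calls.

For $h\geq3$, take $\f{val}_h$ as the priority. In $\varphi_n$, replace
$\f{le}$ by $\dn{y}\theta_h(y,x)$ and the parity test $q_0$ by
$\EX(t\wedge\neg\EX t)$. The attached subtrees affect neither the regions
nor the sets $M_Z$. So the proofs of Theorem~\ref{th:inv},
Lemma~\ref{lem:encode}, and Theorem~\ref{th:main} apply with
$k=\f{tow}(h)/2-1$. We obtain an invariant sentence of length $2^{O(h)}$
that requires alternation depth $\f{tow}(h)/2-3$.\qed
\end{proof}

\section{Describing Strategies by Games}\label{sec:games}

It remains to prove Proposition~\ref{prop:select}. It is essential that
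$H(G,v)$ has no more levels than $G$, since Lemma~\ref{lem:encode} iterates
the construction infinitely often. As in~\cite{Skrzypczak18}, the games
$H(G,v)$ compare ordinal ranks.

\begin{proof}[of Proposition~\ref{prop:select}]
We use induction on $k$. A $0$-game has no infinite path. Let $H(G,v)$ be
$G_{v0}$ if Eve owns $v$, and $\overline{G_{v0}}$ otherwise. Then
$\sigma(v)=0$ if and only if the owner of $v$ wins $G_{v0}$. Following
$\sigma$, the winner of $G$ remains the winner of the current subgame until
a leaf is reached.

Let $k>0$, and call the nodes of level $k$ \emph{top nodes}. We cut $G$ at
these nodes, using a fresh parameter $y_w$ for every top node $w$. The
\emph{opening} $R_*$ is obtained from $G$ by turning the first top node $w$
on each path into a leaf $y_w$. For a top node $u$, the \emph{round} $R_u$
is obtained from $G_u$ by making $u$ neutral and then turning the first top
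node $w$ on each path into a leaf $y_w$. The opening and the rounds are
$(k-1)$-games, and every inner node of $G$ is an inner node of exactly one
of them. We identify their nodes with the corresponding nodes of $G$.

Fix a valuation $\alpha$ of the parameters of $G$. It is used to prove
correctness only, and the games $H(G,v)$ will not depend on it.

\medskip\noindent\emph{Ranks.}
Let $o$ be a top node with no top node above it, and let $U$ be the set of
top nodes of $G_o$. By (G2), they all have the same colour. We first assume
that this colour is $(k,\text{Adam})$, so that Adam wins every play with
infinitely many rounds.

For $W\subseteq U$, let $F(W)$ be the set of all $u\in U$ such that Eve
wins $R_u$ when $y_w$ is true exactly for $w\in W$. The operator $F$ is
monotone, as the $y_w$ occur only positively. Define
$W_\xi=F(\bigcup_{\eta<\xi}W_\eta)$ for all ordinals $\xi$. The \emph{rank}
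$\rho(u)$ is the least $\xi$ with $u\in W_\xi$, and $\infty$ if there is
none. Writing $U_{<\xi}$ for the set of nodes of rank less than $\xi$, we
have
\begin{equation}\label{eq:rank}
u\in F(U_{<\xi})\iff\rho(u)\leq\xi\quad\text{for ordinals $\xi$},
\qquad F(U_{<\infty})=U_{<\infty}.
\end{equation}

Let $\alpha_u$ extend $\alpha$ by making $y_w$ true if and only if
$\rho(w)<\rho(u)$. By~\eqref{eq:rank}, Eve wins $R_u$ under $\alpha_u$ if
and only if $\rho(u)<\infty$. Suppose that a choice function $\sigma$
solves every round $R_u$, $u\in U$, under $\alpha_u$. If Eve follows
$\sigma$ from a node of rank less than $\infty$, the rank decreases from
round to round. So there is a last round, and she wins the play there. If
Adam follows $\sigma$ from a node of rank $\infty$, all later rounds start
with rank $\infty$. He wins in the last round, or there are infinitely many
rounds and he wins as well. Such choice functions exist by determinacy. We
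conclude:
\begin{enumerate}[(i)]
\item For $u\in U$, Eve wins $G_u$ if and only if $\rho(u)<\infty$.
\item A choice function that solves every $R_u$, $u\in U$, under $\alpha_u$
also solves $G_o$.
\end{enumerate}

\noindent\emph{Comparing ranks.}
For $a,b\in U$, we define games $C(a,b)$ and $D(a,b)$ by simultaneous
recursion. Their roots are owned by Adam and have the colour
$(k,\text{Adam})$.
\begin{itemize}
\item One subtree of the root of $C(a,b)$ is $G_a$. The other is
$\overline{R_b}$, with every leaf $\neg y_w$, $w\in U$, replaced by
$D(a,w)$.
\item Both subtrees of the root of $D(a,b)$ are $R_a$, with every leaf
$y_w$, $w\in U$, replaced by $C(w,b)$.
\end{itemize}
The recursion takes place below the roots, so these trees are well defined.
They consist of copies of games $G_a$, $R_a$, and $\overline{R_b}$,
separated by nodes of level $k$, and all their nodes of level $k$ have the
same colour. Hence they are $k$-games. We claim that
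\begin{equation}\label{eq:compare}
\text{Eve wins $C(a,b)$}\iff\rho(a)<\rho(b).
\end{equation}

Let $c(a,b)$ and $d(a,b)$ state that Eve wins $C(a,b)$ and $D(a,b)$,
respectively. By the construction and~(i), these relations satisfy
\begin{equation}\label{eq:system}
\begin{aligned}
c(a,b)&\iff\rho(a)<\infty\ \text{ and }\
  b\notin F(\{w\mid\text{not }d(a,w)\}),\\
d(a,b)&\iff a\in F(\{w\mid c(w,b)\}).
\end{aligned}
\end{equation}
Let $c_0(a,b)$ state that $\rho(a)<\rho(b)$, and let $d_0(a,b)$ state that
$\rho(a)<\infty$ and $\rho(a)\leq\rho(b)$. Then
$\{w\mid c_0(w,b)\}=U_{<\rho(b)}$, and for $\rho(a)<\infty$ we have
$\{w\mid\text{not }d_0(a,w)\}=U_{<\rho(a)}$. By~\eeqref{eq:rank}, the pair
$(c_0,d_0)$ satisfies~\eqref{eq:system} as well.

Call the root of a copy of $C(a,b)$ or $D(a,b)$ \emph{false} if $c_0(a,b)$
or $d_0(a,b)$, respectively, fails. As $(c_0,d_0)$
satisfies~\eqref{eq:system}, Adam can play from a false root so that he
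either wins without meeting another root, or the next root is false again.
He also wins all plays with infinitely many roots. Thus $c\subseteq c_0$
and $d\subseteq d_0$.

For the converse inclusions, we use induction on $\rho(a)<\infty$. If
$\rho(a)\leq\rho(b)$, then $c(w,b)$ holds for all $w\in U_{<\rho(a)}$ by
the induction hypothesis. Since $a\in F(U_{<\rho(a)})$, this gives
$d(a,b)$. It follows that
$\{w\mid\text{not }d(a,w)\}\subseteq U_{<\rho(a)}$. If $\rho(a)<\rho(b)$,
then $b\notin F(U_{<\rho(a)})$, and monotonicity gives $c(a,b)$. This
proves~\eqref{eq:compare}.

\medskip\noindent\emph{The games $H(G,v)$.}
For an inner node $v$ of a round $R_u$ with $u\in U$, let
\[
H(G,v)=H(R_u,v)\,[\,y_w:=C(w,u)\,].
\]
This is a $k$-game by (S2). By~\eqref{eq:compare}, its winner under
$\alpha$ is the winner of $H(R_u,v)$ under $\alpha_u$. By the induction
hypothesis, the resulting choice function solves every round $R_u$ under
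$\alpha_u$. By~(ii), it solves $G_o$.

If $o$ has the colour $(k,\text{Eve})$, we use the games just constructed
for $\overline{G_o}$. A choice function that solves $\overline{G_o}$ also
solves $G_o$, because the two winners own the same nodes and win the same
plays.

Finally, for an inner node $v$ of the opening, let
\[
H(G,v)=H(R_*,v)\,[\,y_o:=G_o\,],
\]
where $o$ ranges over the top nodes with no top node above them. This is
again a $k$-game by (S2). Let $P$ be the winner of $R_*$ when $y_o$ states
that Eve wins $G_o$. Following the choice function, $P$ either wins within
the opening or reaches a node $o$ such that $P$ is the winner of $G_o$. In
the second case, $P$ goes on to win, since the choice function solves
$G_o$. This proves~(b).

For~(a), observe that all fresh parameters have been substituted. The
round or opening containing $v$, and the colour of the top nodes above $v$,
are determined by the path to $v$. Taking subgames, cutting at top nodes,
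dualizing, and substituting are continuous operations. Every finite part of
$C(a,b)$ is produced by finitely many steps of its recursive definition.
Together with the induction hypothesis, this shows that $H(G,v)$ depends
continuously on $G$.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

Over arbitrary structures, one state variable without nominals adds no
invariant property to CTL. Over finite structures, it adds invariant
properties whose alternation depth is exponential in the length of the
formula. The characterizations of the invariant fragments of first-order
and monadic second-order logic carry over to the finite, but the one for
hybrid CTL does not, and no logic of bounded alternation depth can repair
it.

Several questions remain open.
\begin{itemize}
\item Is there a decidable set of $\mu$-calculus formulas that defines
exactly the properties of \HB{} that are invariant over finite structures?
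\item We use until to find the components of a region. Is the alternation
depth bounded for the weaker logic $\mathrm{HB(X,F)}$ of~\cite{Weber07}?
\item Is the exponential bound of Theorem~\ref{th:main} optimal for one
variable, and do two variables suffice in Theorem~\ref{th:tower}?
\item Do the invariant properties also require an unbounded number of
fixpoint variables?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABM01}
C.~Areces, P.~Blackburn, and M.~Marx.
Hybrid logics: Characterization, interpolation and complexity.
\emph{J. Symb. Log.}, 66(3), 2001.

\bibitem{Arnold99}
A.~Arnold.
The $\mu$-calculus alternation-depth hierarchy is strict on binary trees.
\emph{Theor. Inform. Appl.}, 33(4/5), 1999.

\bibitem{AN07}
A.~Arnold and D.~Niwi\'nski.
Continuous separation of game languages.
\emph{Fundam. Inform.}, 81(1--3), 2007.

\bibitem{vB76}
J.~van Benthem.
\emph{Modal Correspondence Theory}.
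PhD thesis, University of Amsterdam, 1976.

\bibitem{BCY26}
J.~van Benthem, B.~ten Cate, and X.~Yang.
When do modal definability and preservation theorems transfer to the
finite? arXiv:2603.12171, 2026.

\bibitem{Bradfield98}
J.~C. Bradfield.
The modal mu-calculus alternation hierarchy is strict.
\emph{Theor. Comput. Sci.}, 195(2), 1998.

\bibitem{BW18}
J.~C. Bradfield and I.~Walukiewicz.
The mu-calculus and model checking.
In \emph{Handbook of Model Checking}. Springer, 2018.

\bibitem{CDK25}
T.~Colcombet, A.~Doumane, and D.~Kuperberg.
Tree algebras and bisimulation-invariant MSO on finite graphs.
In \emph{Proc. ICALP}, 2025.

\bibitem{Dam94}
M.~Dam.
CTL$^*$ and ECTL$^*$ as fragments of the modal $\mu$-calculus.
\emph{Theor. Comput. Sci.}, 126(1), 1994.

\bibitem{Danecki84}
R.~Danecki.
Propositional dynamic logic with strong loop predicate.
In \emph{Proc. MFCS}, 1984.

\bibitem{EJ91}
E.~A. Emerson and C.~S. Jutla.
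Tree automata, mu-calculus and determinacy.
In \emph{Proc. FOCS}, 1991.

\bibitem{EL86}
E.~A. Emerson and C.-L. Lei.
Efficient model checking in fragments of the propositional mu-calculus.
In \emph{Proc. LICS}, 1986.

\bibitem{HT87}
T.~Hafer and W.~Thomas.
Computation tree logic CTL$^*$ and path quantifiers in the monadic theory
of the binary tree. In \emph{Proc. ICALP}, 1987.

\bibitem{Immerman88}
N.~Immerman.
Nondeterministic space is closed under complementation.
\emph{SIAM J. Comput.}, 17(5), 1988.

\bibitem{JW96}
D.~Janin and I.~Walukiewicz.
On the expressive completeness of the propositional mu-calculus with
respect to monadic second order logic. In \emph{Proc. CONCUR}, 1996.

\bibitem{KWLS09}
A.~Kara, V.~Weber, M.~Lange, and T.~Schwentick.
On the hybrid extension of CTL and CTL$^+$.
In \emph{Proc. MFCS}, 2009. arXiv:0906.2541.

\bibitem{KL20}
D.~Kernberger and M.~Lange.
On the expressive power of hybrid branching-time logics.
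\emph{Theor. Comput. Sci.}, 813, 2020.

\bibitem{Kozen88}
D.~Kozen.
A finite model theorem for the propositional $\mu$-calculus.
\emph{Studia Logica}, 47(3), 1988.

\bibitem{MR03}
F.~Moller and A.~Rabinovich.
Counting on CTL$^*$: On the expressive power of monadic path logic.
\emph{Inf. Comput.}, 184(1), 2003.

\bibitem{Moschovakis74}
Y.~N. Moschovakis.
\emph{Elementary Induction on Abstract Structures}.
North-Holland, 1974.

\bibitem{Rosen97}
E.~Rosen.
Modal logic over finite structures.
\emph{J. Log. Lang. Inf.}, 6(4), 1997.

\bibitem{Skrzypczak18}
M.~Skrzypczak.
Unambiguous languages exhaust the index hierarchy.
In \emph{Proc. ICALP}, 2018.

\bibitem{Weber07}
V.~Weber.
Hybrid branching-time logics. arXiv:0708.1723, 2007.

\end{thebibliography}

\end{document}
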